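# Calculating the Graphs That Explain Tetrad Constraints: A Complete Search and a Universality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed acyclic graph with latent variables *explains* a covariance matrix if its linear models imply exactly the vanishing tetrad differences and vanishing partial correlations of that matrix. I show that every explanation on n measured variables can be replaced by one that has the same causal relations among those variables, has at most n(n−1) latent variables, and is built by a fixed procedure. The causal structures that explanations induce on the measured variables can therefore be listed in time $2^{O(n^2\log n)}$, with no assumption about the latent variables.

I also show that these lists are universal. Every nonempty set of ways of orienting k pairs of variables is the set found in the explanations of some covariance matrix, which has auxiliary measured variables and is generic for a graph of bounded degree. As a result, a causal direction shared by all explanations can be hard to compute from the covariances. There is no polynomial-time algorithm for graphs of bounded degree unless NP ⊆ BPP. Without the degree bound, there is no $2^{o(n^2)}$ algorithm unless the randomized exponential time hypothesis fails.

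## 1. Introduction

### 1.1. The Problem

The tetrad representation theorem of Spirtes [19] says which tetrad differences vanish in every linear model with a given graph. It was proved in order to support an inference in the opposite direction. An investigator has the constraints, and wants to know which graphs account for them and what those graphs agree on. Since a graph may contain any number of latent variables, there are infinitely many candidates.

The passage from graphs to constraints is now well understood. The theorem was simplified in [17] and extended to all minors of the covariance matrix in [20]. The return passage is well understood when only conditional independence is used. The FCI algorithm then finds the complete partial ancestral graph in time $2^{O(n)}$ [24], and a variant does so in polynomial time when degrees are bounded [4].

Procedures that use tetrad or rank constraints can learn more, but their guarantees depend on structural assumptions, such as a supply of pure indicators for each latent variable [7, 10, 18]. Dai, Albrecht, Spirtes and Zhang [6] recently dispensed with such assumptions for non-Gaussian errors. Their method uses information that the covariance matrix does not contain.

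The closest hardness results concern other tasks. It is NP-hard to find a smallest network without latent variables [3], to minimize the number of latent variables that account for given vanishing correlations [21], and to complete an ancestral graph in the presence of background knowledge [5]. Here nothing is minimized and no background knowledge is imposed.

I will treat the return passage for the two kinds of constraint studied in [19], with arbitrary latent structure. There are four conclusions.

1. There is a complete search, and it needs only quadratically many latent variables.

2. The causal directions left open by a generic covariance matrix can depend on one another according to any Boolean condition.

3. Under standard complexity hypotheses, an identified causal direction cannot always be computed efficiently, even in graphs of bounded degree. For unrestricted graphs the search in 1 is optimal up to a logarithmic factor in the exponent.

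4. No first-order sentence describes the tetrad patterns of graphs, and no system of local moves connects all the explanations of every matrix.

### 1.2. Graphs and Explanations

Let O be a set of n measured variables. A **DAG** is a finite directed acyclic graph whose vertices include O. The other vertices are **latent**. Each vertex equals a linear combination of its parents plus an error of its own. The errors are uncorrelated, have positive variance, and are not drawn. M(G) is the set of covariance matrices of O that arise in this way, and G **implies** an equation if it holds throughout M(G).

For disjoint pairs A = {i,k} and B = {j,l}, the **tetrad** (A|B) vanishes if

$$\det\Sigma_{A,B}=\sigma_{ij}\sigma_{kl}-\sigma_{il}\sigma_{kj}=0.$$

The **tetrad pattern** of Σ lists its vanishing covariances and tetrads. The tetrad pattern of G lists the implied ones. G **explains** Σ if the two patterns agree and G implies exactly the vanishing partial correlations of Σ, of all orders. An explanation thus meets both the Explanatory and the Falsification Principles of [19] without exception.

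Σ is **generic for G** if Σ ∈ M(G) and G implies every polynomial equation with rational coefficients that Σ satisfies. Almost every choice of parameters gives a generic matrix. If Σ is generic for G, then G explains Σ.

A tetrad with nonzero covariances is implied when there is a choke point on one of its two sides, but the equation does not say which side. For example, ({a,p}|{b,q}) can be explained by a factor behind a and p, or by a factor behind b and q. Suppose that ({a,a′}|{b,d}) vanishes too. If both choke points are on the second side, then a common cause of a and b is a cause of both q and d. So if q and d are uncorrelated, the two choices of side constrain each other. Theorem B shows that constraints of this kind can express anything.

### 1.3. A Complete Search

The **projection** of a DAG records which measured variables cause one another directly, relative to O, and which pairs have a latent confounder. Section 2.2 describes a polynomial-time procedure called **threading**. It builds a DAG from a projection, an ordering, and a choice of vertex and side for each of at most n(n−1)/2 tetrads. It plays the part for tetrads that Pearl's boundary DAG [14] plays for conditional independence.

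**Theorem A:** Every DAG has the same projection and the same tetrad pattern as a threaded graph with at most n(n−1) latent variables. Given the vanishing tetrads and partial correlations of Σ, the projections of all explanations of Σ can be listed in time $2^{O(n^2\log n)}$. Some tetrad patterns require Ω(n²) latent variables. (Theorem 2.2.1 and Corollaries 2.2.1 and 2.6.1 in text.)

A related result of Kratsch and Wahlström [12] compresses a directed graph to O(n³) vertices while preserving the minimum cuts among n terminals. It starts from the graph, whereas the search must start from the constraints.

### 1.4. Universality

Fix pairs $(x_1,y_1),\dots,(x_k,y_k)$ of measured variables. A DAG has **orientation vector** $o\in\{0,1\}^k$ if $x_i$ is an ancestor of $y_i$ whenever $o_i=1$, and $y_i$ is an ancestor of $x_i$ whenever $o_i=0$.

**Theorem B:** There is a constant Δ with the following property. Let φ be a satisfiable formula of size m in conjunctive normal form. Let $F\subseteq\{0,1\}^k$ be the set of values taken by k chosen variables in its satisfying assignments. Then there is a covariance matrix Σ on O(m) measured variables, including k disjoint pairs, such that:

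1. Every explanation of Σ has an orientation vector, and that vector lies in F.
2. Every vector in F is the orientation vector of a DAG of degree at most Δ for which Σ is generic.

(Theorem 2.5.1 in text.)

Every nonempty subset of $\{0,1\}^k$ is such an F. The graphs in part 2 all produce Σ and all imply the same polynomial equations, so constraints of higher order cannot shorten the list.

### 1.5. The Limits of Search

In the **direction problem** an algorithm receives Σ and two measured variables x and y. It is promised that Σ is generic for some DAG. It is also promised that either x is an ancestor of y in every explanation, or y is an ancestor of x in every explanation. It must say which.

The algorithm may be randomized, with error probability at most 1/3. It may obtain any entry of Σ to within $2^{-t}$ in time t, and the exact rank of any submatrix in one step.

**Theorem C:**

1. Unless NP ⊆ BPP, the direction problem has no polynomial-time algorithm, even when Σ is generic for a DAG of degree at most Δ.
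2. If injective one-way functions exist, there is an efficiently samplable distribution of such instances on which no polynomial-time algorithm has more than a negligible advantage over guessing.
3. Unless the randomized exponential time hypothesis fails, the direction problem without a degree bound has no algorithm running in time $2^{o(n^2)}$.

(Theorem 2.7.1 in text.)

The difficulty is not due to sampling error or to unfaithfulness. In parts 1 and 2 the matrices are well conditioned, and each variable is correlated with boundedly many others. The algorithm of [4] therefore runs on them in polynomial time. It is the further information in the tetrads that is hard to use.

**Theorem D:** Recognizing the tetrad patterns of DAGs is NP-complete, and no first-order sentence defines them. For arbitrarily large n there are two DAGs of bounded degree with a common generic covariance matrix such that every sequence of explanations leading from one to the other has a step that deletes Ω(n) edges. (Theorems 2.8.1 and 2.8.2 in text.)

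In contrast, Markov equivalent DAGs without latent variables are connected by single edge reversals [2].

Three limitations should be noted. The search is complete relative to tetrads and partial correlations, and does not use other equations or inequalities. The lower bounds concern covariance information, and the matrices used have many zero entries. The factor log n between Theorem A and Theorem C remains open.

## 2. Appendix

### 2.1. Choke Points and Projections

A single vertex counts as a directed path, and each vertex is its own ancestor. An(A) is the set of ancestors of members of A. Covariances are polynomials in the parameters, so an equation that holds for all positive parameter values is implied.

The first lemma is a consequence of the trek rule [20, Section 2.1].

**Lemma 2.1.1:** If two measured variables have no common ancestor, their covariance is implied to vanish. Otherwise it is positive whenever all parameters are positive.

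**Definition 2.1.1:** Let A and B be two-element subsets of O, possibly overlapping. (A|B) is **proper** if each member of A has a common ancestor with each member of B. A vertex **chokes (A|B) on the B side** if it lies on every directed path from An(A) to B. The A side is defined symmetrically.

The next lemma is the case r = 1 of [20, Theorem 2.8]. For disjoint pairs it is the tetrad representation theorem.

**Lemma 2.1.2:** If (A|B) is proper, then G implies $\det\Sigma_{A,B}=0$ iff some vertex chokes (A|B) on one of its sides.

An improper tetrad is implied iff each of its two products has a factor that is implied to vanish.

**Lemma 2.1.3:** If c chokes a proper (A|B) on the B side, then c, and every vertex of An(A) ∩ An(B), is an ancestor of both members of B.

**Proof.** There is a directed path from An(A) to each member of B, and it contains c. A vertex of An(A) ∩ An(B) has a directed path to B, which also contains c. ∴

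**Definition 2.1.2:** A directed path is **hidden** if all its interior vertices are latent. A **confounder** of distinct measured variables u and v is a latent vertex with a hidden path to each. The **projection** of G is the graph on O that has u → v if there is a hidden path from u to v, and u ↔ v if u and v have a confounder.

**Lemma 2.1.4:** DAGs with the same projection have the same ancestor relations within O, the same measured pairs with a common ancestor, and the same implied vanishing partial correlations.

**Proof.** The first two claims follow by cutting directed paths at their measured vertices. The projection, which is due to Verma and Pearl [23], determines d-separation within O (see [15]). A partial correlation is implied to vanish iff the corresponding d-separation holds [19, Theorem B]. ∴

### 2.2. Threaded Graphs

**Definition 2.2.1:** The **vector** of a proper tetrad ({i,k}|{j,l}) is $e_{ij}+e_{kl}-e_{il}-e_{kj}$, taken up to sign, in the rational vector space with one coordinate for each pair of measured variables. A **basis** of a tetrad pattern is a maximal set of its vanishing proper tetrads whose vectors are linearly independent.

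A basis has r ≤ n(n−1)/2 members and can be computed from the pattern.

**Definition 2.2.2:** Let P be a projection and let r tetrads be given. Let L be a set of r new vertices. A **plan** consists of:

- a linear order on O ∪ L in which the directed edges of P point forward;
- for the t-th tetrad, a vertex $c_t\in O\cup L$ and a side.

The t-th tetrad is written $(A_t|B_t)$, with $B_t$ the chosen side.

**Definition 2.2.3:** The **starting graph** has the vertices O ∪ L and the directed edges of P. For each u ↔ v in P it also has a latent **source** $s_{uv}$ with children u and v. Sources are placed before all other vertices in the order.

A **step** applies to an edge a → b and an index t if all of the following hold in the current graph:

- $a<c_t<b$;
- a is a descendant of a member of An($A_t$);
- b ∈ An($B_t$).

The step replaces a → b by $a\to c_t\to b$, merging duplicate edges. The **threaded graph** is obtained by taking steps, according to any fixed rule of priority, until none applies.

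Edges always point forward, so the result is a DAG. Let the length of an edge be the difference between the positions of its ends. Each step lowers the sum of the squared lengths, so threading takes polynomial time.

**Theorem 2.2.1:** Let G be a DAG with projection P, and take any basis of its tetrad pattern. For some plan, the threaded graph H has projection P and the same tetrad pattern as G.

**Proof.** For each basis tetrad choose a choke point $c_t$ in G and its side $B_t$. Identify the latent vertices among the $c_t$ with members of L. Any other members of L stay isolated and can be ignored. Order the vertices by a topological order of G.

To each edge g of the starting graph assign a nonempty family Π(g) of paths of G.

- For g = u → v, take all hidden paths from u to v.
- For $g=s_{uv}\to v$, take all hidden paths to v from confounders of u and v.

The steps subdivide g into a directed path, its **thread**. The current graph is always the union of the threads. I will prove the following by induction on the number of steps.

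(∗) Every vertex of the thread of g, other than a source, lies on every path in Π(g).

Note first two consequences of (∗).

(i) Interior vertices of threads are latent.

(ii) Send each $s_{uv}$ to a fixed confounder of u and v, and every other vertex to itself. Then each current edge is sent to a hidden path of G, possibly a single vertex. Hence current ancestors are sent to ancestors in G.

*Base Case:* Before any step is taken, (∗) holds by the definition of Π.

*Induction Case:* Consider a step at a → b, and write c, A, B for $c_t,A_t,B_t$. By (ii), b is an ancestor of a member of B in G. A path of G from $\mathrm{An}_G(A)$ to b can therefore be extended to B. The extension contains c, and c < b. Thus:

(†) Every directed path of G from $\mathrm{An}_G(A)$ to b contains c.

There are two cases.

1. a is not a source. By (ii), G has a directed path from $\mathrm{An}_G(A)$ to a. It avoids c, because a < c. By (†), every directed path of G from a to b contains c. If the thread of g uses a → b, then every path in Π(g) contains a and b, and so contains c.

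2. $a=s_{uv}$, and a → b begins the thread of $g=s_{uv}\to v$. Since a has no parents, it belongs to An(A). So does one of its children, which by (ii) lies in $\mathrm{An}_G(A)$. That child is not b, by (†) applied to the one-vertex path b. It is therefore the second vertex b′ of the thread toward u, and a → b lies on the thread of g alone. By (∗), every confounder of u and v is an ancestor of b′ in G. Hence every path in Π(g) starts in $\mathrm{An}_G(A)$. It contains b, so by (†) it contains c.

This proves (∗). By (i), every edge of P is in the projection of H. By (ii), that projection has no other edges. By Lemma 2.1.4, G and H have the same implied vanishing covariances, and hence agree on improper tetrads.

Next I show that $c_t$ chokes $(A_t|B_t)$ in H. Suppose that a directed path of H from $\mathrm{An}_H(A_t)$ to $B_t$ avoids $c_t$. No step applies, so no edge of the path jumps over $c_t$ in the order. The last vertex of the path is a descendant of $c_t$ in G, so the whole path lies after $c_t$. Its first vertex is then not a source, and by (ii) lies in $\mathrm{An}_G(A_t)\cap\mathrm{An}_G(B_t)$. A path of G from that vertex to $B_t$ avoids $c_t$, which is a contradiction.

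So H implies the basis tetrads. Give H positive parameters. A proper tetrad then vanishes iff its vector is orthogonal to the vector of logarithms of the nonzero covariances. It follows that H implies every proper tetrad that G implies.

Conversely, suppose that c chokes a proper tetrad (A|B) on the B side in H. If c is a source, it is the only member of $\mathrm{An}_H(A)\cap\mathrm{An}_H(B)$. It has at most two children, so one of them lies in $\mathrm{An}_H(A)$ only and the other in $\mathrm{An}_H(B)$ only. The latter also chokes the tetrad on the B side. I may therefore assume that c is not a source, and so is a vertex of G.

Suppose that G has a directed path π from some $w\in\mathrm{An}_G(A)$ to B that avoids c. Let v be its first measured vertex. Cut the part of π from v onward at its measured vertices. Each piece belongs to Π(g) for a directed edge g of P, so by (∗) the thread of g avoids c. Hence H has a directed path from v to B that avoids c.

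It follows that v is not an ancestor of a member of A in H, and therefore not in G. So w ≠ v, and w is latent. Let u be the first measured vertex on a directed path from w to A. Then u ≠ v, and w is a confounder of u and v. The initial piece of π belongs to $\Pi(s_{uv}\to v)$, so that thread avoids c as well. But $s_{uv}\in\mathrm{An}_H(A)$, which contradicts the choice of c.

Thus c chokes the tetrad in G, and G implies it. ∴

**Corollary 2.2.1:** Given the vanishing tetrads and partial correlations of Σ, the projections of its explanations can be listed in time $2^{O(n^2\log n)}$. Each is obtained with an explanation that has at most n(n−1) latent variables.

**Proof.** Compute a basis. There are at most $6^{n(n-1)/2}$ projections, and at most $(n+r)!\,(2n+2r)^r$ plans for each. Thread each plan. Test whether the result explains Σ, which takes time $2^{O(n)}$ by d-separation and Lemma 2.1.2. If it does, output it with its projection. By Theorem 2.2.1 and Lemma 2.1.4, no projection of an explanation is missed. A threaded graph has at most n(n−1)/2 sources and r other latent vertices. ∴

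### 2.3. The Covariance Matrices of a Formula

The **size** of a formula in conjunctive normal form is its number of variables plus its number of occurrences of literals.

**Definition 2.3.1:** A formula is **tidy** if each clause has one, two or three literals on distinct variables, each variable occurs in at most three clauses, and two clauses share at most one variable.

Any formula can be made tidy by the following device of Tovey [22]. Remove repeated literals and tautologous clauses, and split long clauses with auxiliary variables. Give each occurrence of a variable its own copy, adding unused copies until there are at least three. Join the copies in a cycle of implications, and let one of them keep the original name. The size grows by a constant factor, and the possible values of the original variables are unchanged.

Let φ be tidy, with some of its variables **designated**. For each designated z add two **probe clauses**, K(z,0) = (¬z) and K(z,1) = (z). Probes are not part of φ and need not be satisfied. Below, "clause" includes probes and "clause of φ" does not. An **occurrence** (K,s) is the s-th position of the clause K.

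**Definition 2.3.2:** The measured variables are as follows.

- For each Boolean variable z: a **row** $p_z$ and a **column** $q_z$.
- For each clause K of length ℓ: rows $a_{K,1},\dots,a_{K,\ell+1}$ and columns $b_{K,1},\dots,b_{K,\ell},d_K$.
- For each designated z: a pair $x_{z,0},x_{z,1}$, which are neither rows nor columns.

When an occurrence (K,s) of the variable z is fixed, I write $a,a',b,d,p,q$ for $a_{K,s},a_{K,s+1},b_{K,s},d_K,p_z,q_z$. The occurrence has two tetrads, each with a row side and a column side:

$$W_{K,s}=(\{a,p\}\mid\{b,q\}),\qquad T_{K,s}=(\{a,a'\}\mid\{b,d\}).$$

When a designated z is fixed, I write $x_e$ for $x_{z,e}$, and $a_e,a'_e,b_e,d_e$ for the variables of the probe K(z,e). The **block** of z consists of the eight variables $x_e,a'_e,b_e,d_e$ with e = 0,1. It does not contain $a_0$ or $a_1$.

**Definition 2.3.3:** Pairs of distinct measured variables are classified as follows.

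A **tied** pair consists of a row and a column of one of the tetrads W or T.

A **chain** pair lies within $\{d_0,x_0,x_1,d_1\}$ for some designated variable.

A **forbidden** pair is one of the following:

- (F1) $a_{K,1}$ and $a_{K,\ell+1}$, for a clause K of φ of length ℓ;
- (F2) $d_K$ and $q_z$, where z occurs in the clause K;
- (F3) $a_{K,s}$ and $a_{K',s'}$, for two occurrences of opposite literals.

A **free** pair is of none of these kinds, and either lies within a block or is joined by a path of at most 17 tied pairs.

A pair is **null** if it is not tied, chain or free. In particular, forbidden pairs are null, and so is every pair that joins $x_e$ to a variable outside its block. No pair within a block is null.

Each variable is in at most six tied pairs. Hence the number of non-null pairs containing it is bounded by an absolute constant.

**Definition 2.3.4:** Let ε be a small positive rational constant, independent of φ. The family 𝒮 consists of the symmetric matrices obtained as follows. Null entries are zero. For each occurrence put

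$$\sigma(p,b)=\frac{\sigma(p,q)\,\sigma(a,b)}{\sigma(a,q)},\qquad \sigma(a',b)=\frac{\sigma(a',d)\,\sigma(a,b)}{\sigma(a,d)}.\tag{1}$$

For each designated variable and e = 0,1 put

$$\sigma(d_e,x_{1-e})=\frac{\sigma(d_e,x_e)\,\sigma(x_0,x_1)}{\sigma(x_e,x_e)},\qquad \sigma(d_0,d_1)=\frac{\sigma(d_0,x_0)\,\sigma(x_0,x_1)\,\sigma(x_1,d_1)}{\sigma(x_0,x_0)\,\sigma(x_1,x_1)}.\tag{2}$$

All remaining entries are **coordinates**. The variances range over [1,2] and the other coordinates over [ε,2ε]. A member of 𝒮 is **typical** if its coordinates are algebraically independent over the rationals.

The entries on the left sides of (1) and (2) are distinct, and those on the right sides are coordinates. Equations (1) say that the tetrads W and T vanish. Equations (2) say that $d_0,x_0,x_1,d_1$ have the covariances of a Markov chain. For small ε, diagonal dominance puts all eigenvalues in [1/2,3]. Uniformly chosen coordinates give a typical matrix with probability one.

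### 2.4. Every Explanation Yields a Satisfying Assignment

**Lemma 2.4.1:** If G explains a member of 𝒮, then φ has a satisfying assignment α such that $x_{z,1-\alpha(z)}$ is an ancestor of $x_{z,\alpha(z)}$ for each designated z. If no variable is designated, it suffices that G have the tetrad pattern of the matrix.

**Proof.** Tied pairs, chain pairs and the pairs $\{x_e,a'_e\}$ have common ancestors in G. Forbidden pairs and the pairs $\{x_e,a_e\}$ have none. By Lemma 2.1.2, each W and each T is choked on its row side or its column side. Call a literal **marked** if $W_{K,s}$ is choked on the row side for some occurrence (K,s) of that literal. I apply Lemma 2.1.3 three times.

a. *For each clause K of φ, some $T_{K,s}$ is choked on the column side.* Otherwise all are choked on the row side. A common ancestor of $a_{K,1}$ and $d_K$ is then an ancestor of $a_{K,2}$, and so on up to $a_{K,\ell+1}$. This contradicts (F1).

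b. *If $T_{K,s}$ is choked on the column side, its literal is marked.* Otherwise $W_{K,s}$ is choked on the column side too. A common ancestor of a and b is then an ancestor of d and q. This contradicts (F2).

c. *Opposite literals are not both marked.* Otherwise a common ancestor of $p_z$ and $q_z$ is an ancestor of the rows $a_{K,s}$ and $a_{K',s'}$ of two opposite occurrences. This contradicts (F3).

By c, some assignment α makes all marked literals true. By a and b, it satisfies φ.

Let z be designated, and put e = α(z) and f = 1−e. The literal of the probe K(z,f) is false, and hence unmarked. By b, its tetrad T is choked on the row side. If $x_f$ were an ancestor of $d_f$, Lemma 2.1.3 would make a common ancestor of $x_f$ and $a'_f$ an ancestor of $a_f$. Since $x_f$ and $a_f$ have no common ancestor, $x_f$ is not an ancestor of $d_f$.

By (2), the partial correlation of $d_f$ and $x_e$ given $x_f$ vanishes. So G implies $\det\Sigma_{A,B}=0$ for $A=\{x_f,d_f\}$ and $B=\{x_f,x_e\}$. The one-vertex path $x_f$ shows that the choke point is $x_f$. By Lemma 2.1.3 it cannot be on the A side. It is therefore on the B side, and $x_f$ is an ancestor of $x_e$. ∴

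### 2.5. Every Satisfying Assignment Yields an Explanation

Fix a satisfying assignment α of φ. Call an occurrence true or false according to the value of its literal.

**Definition 2.5.1:** For a true occurrence, let a **point** to p and let b point to d. For a false occurrence, let a point to a′ and let b point to q. The pointers divide the rows and columns into trees, called **clusters**. Their roots are the variables $p_z$, $a_{K,\ell+1}$, $q_z$ and $d_K$. Two clusters are **linked** if a tied pair joins them.

Each tetrad W or T supplies exactly one pointer, which joins the two members of one of its sides. A cluster consists entirely of rows or entirely of columns. A row is at most three pointers from its root, and a column is at most one.

**Lemma 2.5.1:** A pair within a cluster is free. A pair joining linked clusters is tied or free.

**Proof.** The ends of a pointer are joined by a path of two tied pairs. So all the pairs in question are joined by paths of at most 12+1+4 = 17 tied pairs. A row and a column never form a forbidden or chain pair. It remains to show that no such pair lies within a cluster.

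The pairs (F2) and $\{d_0,d_1\}$ consist of two roots. In (F1), the clause has a true occurrence, so the root of $a_{K,1}$ is some $p_z$ and not $a_{K,\ell+1}$. In (F3), let z be the variable. The row of the true occurrence has root $p_z$. The row of the false occurrence has as its root either the last row of its clause or $p_{z'}$ for another variable z′ of that clause. ∴

**Definition 2.5.2:** A matrix has **product form** with nonzero loadings $\lambda_u$ if there are numbers $\theta_{CC'}$ such that $\sigma_{uv}=\lambda_u\lambda_v\theta_{CC'}$ for each tied pair with u in the cluster C and v in the cluster C′.

**Lemma 2.5.2:** In a matrix of product form, all the tetrads W and T vanish. Every member of 𝒮 has product form with loadings in $[8^{-3},8^3]$.

**Proof.** The first claim holds because each tetrad has a side within a cluster.

For the second, give each root the loading 1. Suppose u points to u′, and the other side of that tetrad is {v,v′}. Put

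$$\lambda_u/\lambda_{u'}=\sigma_{uv}/\sigma_{u'v}=\sigma_{uv'}/\sigma_{u'v'}.$$

Tied entries lie in [ε/2,4ε], which gives the bounds on the loadings. Write $\tau(u,v)=\sigma_{uv}/(\lambda_u\lambda_v)$. For a true occurrence,

$$\tau(a,q)=\tau(p,q),\qquad \tau(p,b)=\tau(a,b)=\tau(a,d),\qquad \tau(a',b)=\tau(a',d).$$

For a false occurrence,

$$\tau(p,b)=\tau(p,q),\qquad \tau(a',b)=\tau(a,b)=\tau(a,q),\qquad \tau(a,d)=\tau(a',d).$$

Each equality relates pairs that join the same two clusters. By using them, every tied pair can be moved to one of the following representatives.

| Representative | Roots of its two clusters |
|---|---|
| $(p_z,q_z)$ | $(p_z,q_z)$ |
| $(a_{K,s},q_z)$, for a false occurrence of z | $(a_{K,\ell+1},q_z)$, or $(p_{z'},q_z)$ with z′ ≠ z in K |
| $(a_{K,s},d_K)$, for a true occurrence of z | $(p_z,d_K)$ |
| $(a_{K,\ell+1},d_K)$ | $(a_{K,\ell+1},d_K)$ |

A variable occurs at most once in a clause, and two variables occur together in at most one clause. Hence the roots determine the representative. So τ depends only on the two clusters, and can serve as θ. ∴

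For a designated z, again write e = α(z) and f = 1−e. The probe K(z,e) is true, so $\{b_e,d_e\}$ and $\{a'_e\}$ are clusters.

**Definition 2.5.3:** The DAG $G^\circ$ has the following latent vertices, and no edges but those listed.

1. For each cluster C, a vertex $L_C$ with an edge to each member of C.
2. For each two linked clusters, a vertex with children $L_C$ and $L_{C'}$.
3. For each free pair, and for each pair $\{x_f,d_f\}$, a vertex whose children are the two members of the pair.

The DAG $G_\alpha$ is obtained by adding the edges $x_f\to x_e\to L_{\{b_e,d_e\}}$ for each designated variable.

The degrees of $G_\alpha$ are bounded by an absolute constant Δ. Let $\lambda_v$ be the coefficient of $L_C\to v$. For each designated variable let γ and β be the coefficients of its two added edges, in that order. With the same errors and the same remaining parameters, the measured vector X of $G_\alpha$ and the measured vector Z of $G^\circ$ are related by

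$$Z(x_e)=X(x_e)-\gamma X(x_f),\qquad Z(v)=X(v)-\beta\lambda_vX(x_e)\quad\text{for } v\in\{b_e,d_e\},\tag{3}$$

with Z = X in the other coordinates.

**Lemma 2.5.3:** Let random vectors X and Z be related by (3), where the loadings λ are nonzero. Let their covariance matrices Σ and Ψ be positive definite. The following are equivalent.

1. Ψ has product form with loadings λ, and vanishes on the null pairs and on all chain pairs other than the pairs $\{x_f,d_f\}$.
2. Σ has product form with loadings λ, vanishes on the null pairs, satisfies (2), and for each designated variable satisfies

$$\gamma=\frac{\sigma(x_0,x_1)}{\sigma(x_f,x_f)},\qquad \beta\lambda_{d_e}=\frac{\sigma(d_e,x_e)}{\sigma(x_e,x_e)}.\tag{4}$$

**Proof.** The map (3) and its inverse add multiples of the two x-coordinates of a block to other coordinates of that block. Under either hypothesis, those x-coordinates are uncorrelated with everything outside the block. So Σ and Ψ agree except within blocks. In particular they agree on the null pairs.

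A block contains four tied pairs. The entries for $a'_f$ with $b_f$ and $d_f$ are unchanged. For $v\in\{b_e,d_e\}$,

$$\sigma(a'_e,v)-\psi(a'_e,v)=\lambda_v\,\beta\,\sigma(a'_e,x_e).$$

These two pairs are the only ones joining their clusters, so the difference is absorbed by changing one number θ.

Finally, Ψ vanishes on the five chain pairs iff $Z(x_e)$ is uncorrelated with $X(x_f)$ and $X(d_f)$, and $Z(d_e)$ is uncorrelated with $X(x_e)$, $X(x_f)$ and $X(d_f)$. Two of these five equations are (4). Given (4), the other three are (2). ∴

**Lemma 2.5.4:** For a sufficiently small absolute constant ε, $\mathcal S\subseteq M(G_\alpha)$, and every typical member of 𝒮 is generic for $G_\alpha$.

**Proof.** Let Σ ∈ 𝒮. Take λ from Lemma 2.5.2, take β and γ from (4), and define Ψ by (3). Then Ψ satisfies condition 1 of Lemma 2.5.3. Since β and γ are O(ε), the off-diagonal entries of Ψ and its numbers θ are O(ε), and its variances are at least 1−O(ε). All constants here are absolute. It suffices to produce Ψ from $G^\circ$.

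A parentless vertex of variance 1, with coefficients $\sqrt{|h|}$ and $\pm\sqrt{|h|}$, adds h to the covariance of its two children and |h| to each variance. Use the vertices of type 2 to give linked clusters the covariances θ, and give each $L_C$ the error variance ε. The tied entries are now correct. By Lemma 2.5.1, the only other entries affected are free entries and variances, and each receives O(ε).

Use the vertices of type 3 to correct the free entries and to supply $\psi(x_f,d_f)$. Degrees are bounded, so each measured variable has received variance O(ε) in all. For small ε the remaining variance is positive, and the variable's own error supplies it. Thus $\Sigma\in M(G_\alpha)$.

Now give $G_\alpha$ arbitrary positive parameters. By Lemma 2.5.1, the corresponding covariance matrix of $G^\circ$ satisfies condition 1 of Lemma 2.5.3. By Lemmas 2.5.2 and 2.5.3, the covariance matrix of $G_\alpha$ vanishes on the null pairs and satisfies (1) and (2). The denominators are positive by Lemma 2.1.1.

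Suppose a polynomial with rational coefficients vanishes at a typical Σ. By algebraic independence, it becomes identically zero when the null entries, (1) and (2) are substituted into it. So it vanishes for all positive parameters of $G_\alpha$, and is implied. ∴

**Theorem 2.5.1:** Let Σ be a typical member of 𝒮. Every explanation of Σ has an orientation vector on the pairs $(x_{z,0},x_{z,1})$, and that vector is the restriction of a satisfying assignment of φ. Conversely, each such restriction is the orientation vector of a DAG of degree at most Δ for which Σ is generic.

**Proof.** This follows from Lemmas 2.4.1 and 2.5.4. ∴

The family 𝒮 is defined without reference to any satisfying assignment. This is what allows a reduction to generate its members.

### 2.6. Reducing the Number of Measured Variables

Let N be the number of measured variables above, and k the number of designated variables. Let Γ be the undirected graph whose edges are the non-null pairs, the forbidden pairs, and the pairs $\{x_e,a_e\}$. Its degree is at most an absolute constant δ.

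A coloring is **harmonious** if adjacent vertices have different colors and no two edges carry the same pair of colors. The bound O(√N) in the next lemma is known [13]. Harmonious colorings were used to obtain quadratic exponents in lower bounds in [1].

**Lemma 2.6.1:** In polynomial time one can find a harmonious coloring of Γ with O(√N + k) colors in which each $x_{z,e}$ has a color of its own, and which refines a proper coloring with δ+1 colors.

**Proof.** Put t = ⌈√N⌉ and color the vertices one at a time. For the vertex v, exclude:

- colors already used t times;
- colors of vertices within distance two of v;
- colors already joined by an edge to the color of a neighbor of v.

At most t + δ² + tδ² colors are excluded, and the result is harmonious. Splitting color classes preserves this property. Split them according to a greedy proper coloring, and then separate the $x_{z,e}$. ∴

Replace the variables of each color by their sum. The new covariance matrix is $\bar\Sigma=R\Sigma R^{\mathsf T}$, where R is the 0–1 matrix of the coloring.

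**Lemma 2.6.2:** Theorem 2.5.1 holds for $\bar\Sigma$, without the degree bound.

**Proof.** If uv is an edge of Γ, every other pair carrying the same two colors is null. So the covariance of those two colors is $\sigma_{uv}$. The variances of the $x_{z,e}$ are unchanged. The variables of any one determinant used in Lemma 2.4.1 are pairwise adjacent in Γ, and so have distinct colors. The proof of that lemma uses only these entries and determinants. It applies with each variable read as its color.

In $G_\alpha$, all measured variables other than the $x_{z,e}$ are childless. Identify those of each color to obtain a DAG $\bar G_\alpha$. Adding their structural equations shows that $M(\bar G_\alpha)=R\,M(G_\alpha)\,R^{\mathsf T}$, since any positive error variance can be split into positive parts. Because R is rational, $\bar\Sigma$ is generic for $\bar G_\alpha$. The edges $x_f\to x_e$ remain. ∴

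**Corollary 2.6.1:** For arbitrarily large n there is a DAG on n measured variables such that every DAG with the same tetrad pattern has Ω(n²) latent variables.

**Proof.** Let φ consist of m unit clauses on distinct variables, none designated. Then $\bar G_\alpha$ has n = O(√m) measured variables. The sides of the 2m tetrads W and T are distinct edges of Γ, and so are distinct pairs of colors.

In any DAG with this pattern, each of these tetrads has a choke point that is an ancestor of both members of one side. The measured descendants of a vertex are pairwise correlated, so by Lemma 2.6.1 there are at most δ+1 of them. Each vertex therefore serves boundedly many of the tetrads. There are Ω(m) choke points, of which at most n are measured. ∴

### 2.7. The Time Needed to Find a Causal Direction

The randomized exponential time hypothesis says that, for some c > 0, no bounded-error algorithm decides 3-SAT on v variables in time $O(2^{cv})$. By the sparsification lemma [11], it rules out time $2^{o(m)}$ for formulas of size m.

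**Lemma 2.7.1:** Given φ, the entry and rank queries for a uniformly random Σ ∈ 𝒮, or for $\bar\Sigma$, can be answered with polynomial overhead and exponentially small probability of error.

**Proof.** Draw the binary digits of the coordinates as they are needed. The denominators in (1) and (2) are bounded away from zero, so this gives the entries to any requested precision.

With probability one Σ is typical. Its ranks, and those of $\bar\Sigma$, are then the ranks over the field of rational functions of the coordinates. To find them, substitute independent random integers between 1 and $8^N$ for the coordinates. There are at most $4^N$ minors, each of degree O(N²) after denominators are cleared. By the Schwartz–Zippel lemma, the probability that some nonzero minor becomes zero is $O(N^2 2^{-N})$. ∴

**Theorem 2.7.1:** The three assertions of Theorem C hold.

**Proof.** Suppose that an algorithm solves the direction problem within a given time bound. I use it to decide 3-SAT, by the self-reduction familiar from the theory of p-selective sets [16].

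Treat the variables of a given formula in turn. Make the current formula tidy and designate only the current variable z. Run the algorithm on a random Σ ∈ 𝒮 and the pair $(x_{z,0},x_{z,1})$, stopping it with an arbitrary answer if it exceeds its time bound. Repeat and take the majority. Add a unit clause that fixes z accordingly. At the end, accept iff the resulting assignment satisfies the original formula.

An unsatisfiable formula is never accepted. Suppose the current formula is satisfiable. If both values of z are possible, either answer preserves satisfiability. If only one is possible, then by Theorem 2.5.1 the promises hold, with degree bound Δ, and the majority gives that value with high probability. So a satisfiable formula is accepted with high probability. For a formula of size m, each call has O(m) measured variables. This proves assertion 1.

For assertion 3, use $\bar\Sigma$ instead, as Lemma 2.6.2 permits. Each call then has O(√m) measured variables, so time $2^{o(n^2)}$ would decide 3-SAT in time $2^{o(m)}$.

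For assertion 2, let g be an injective one-way function, and let w and ρ be uniform bit strings of equal length. By the Goldreich–Levin theorem [9], no polynomial-time algorithm given g(w) and ρ predicts the inner product ⟨w,ρ⟩ modulo 2 with non-negligible advantage.

From g(w) and ρ, write a formula of polynomial size, with one variable for each gate of a circuit, which says that g(w′) = g(w) and z = ⟨w′,ρ⟩. Make it tidy and designate z. It is satisfiable, and all its satisfying assignments have z = ⟨w,ρ⟩. A random member of 𝒮 therefore meets the promises, and its causal direction is that bit. By Lemma 2.7.1, an advantage in finding the direction would give an advantage in predicting the bit. ∴

### 2.8. Axioms and Local Moves

Regard a tetrad pattern as a finite structure on O with one binary and one four-place relation.

**Theorem 2.8.1:** It is NP-complete to decide whether a tetrad pattern is that of a DAG. No first-order sentence is true of exactly the tetrad patterns of DAGs.

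**Proof.** Theorem 2.2.1 supplies a witness with at most n² vertices. It can be checked in polynomial time by Lemmas 2.1.1 and 2.1.2.

For hardness, take a tidy φ with no designated variable. Each entry of a typical Σ is zero or a monomial in the coordinates, with negative exponents allowed. Its tetrad pattern can be computed in polynomial time by comparing monomials. By Lemmas 2.4.1 and 2.5.4, this is the pattern of a DAG iff φ is satisfiable.

For the second claim, let φ consist of two chains of implications

$$z_1\Rightarrow\cdots\Rightarrow z_{2m},\qquad w_1\Rightarrow\cdots\Rightarrow w_{2m},$$

together with the unit clauses $z_1$, $z_{2m}$, $\neg w_1$ and $\neg w_{2m}$. Write each implication with its negative literal first. Obtain φ′ by replacing the middle implications with $z_m\Rightarrow w_{m+1}$ and $w_m\Rightarrow z_{m+1}$. Both formulas are tidy, and only φ is satisfiable.

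Describe each typical pattern by its correlated pairs and its vanishing proper tetrads. The full pattern is definable from these relations without quantifiers. The two structures have bounded degree. Each consists of two long periodic strips, with the same period, the same total length, and the same four ends. So for any fixed radius and all large m, they have equally many neighborhoods of each isomorphism type.

Hanf's theorem, in the form given in [8], says that structures with this property, for a sufficiently large radius, agree on a given first-order sentence. Hence no sentence separates the two patterns for every m. ∴

**Theorem 2.8.2:** For every m ≥ 3 there are two DAGs of degree at most Δ, on O(m) measured variables, with a common generic matrix Σ, such that every sequence of explanations of Σ leading from one to the other has a step that deletes at least m edges.

**Proof.** Let φ be the cycle $z_1\Rightarrow\cdots\Rightarrow z_m\Rightarrow z_1$, with every variable designated, and let Σ be typical. Take the graphs $G_\alpha$ of the two satisfying assignments. By Theorem 2.5.1, the orientation vector of any explanation is all ones or all zeros.

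So the sequence has consecutive members G and G′ with opposite vectors. By symmetry suppose that the vector of G is all ones. For each z, G has a directed path from $x_{z,0}$ to $x_{z,1}$, and some edge of that path is absent from G′. These m paths are disjoint, because the variables $x_{z,1}$ are pairwise uncorrelated and so have no common ancestors. ∴

## Bibliography

[1] Agrawal, A., Lokshtanov, D., Saurabh, S., and Zehavi, M., "Split Contraction: The Untold Story", *Proceedings of STACS*, 2017.

[2] Chickering, D., "A Transformational Characterization of Equivalent Bayesian Network Structures", *Proceedings of UAI*, 1995.

[3] Chickering, D., Heckerman, D., and Meek, C., "Large-Sample Learning of Bayesian Networks is NP-Hard", *Journal of Machine Learning Research*, **5**, 2004.

[4] Claassen, T., Mooij, J., and Heskes, T., "Learning Sparse Causal Models is not NP-hard", *Proceedings of UAI*, 2013.

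[5] "Complete Causal Structure Identification with Background Knowledge is NP-hard in the Presence of Latent Variables", arXiv:2612.24476, 2026.

[6] Dai, H., Albrecht, I., Spirtes, P., and Zhang, K., "Distributional Equivalence in Linear Non-Gaussian Latent-Variable Cyclic Causal Models: Characterization and Learning", *Proceedings of ICLR*, 2026.

[7] Dong, X., et al., "A Versatile Causal Discovery Framework to Allow Causally-Related Hidden Variables", *Proceedings of ICLR*, 2024.

[8] Fagin, R., Stockmeyer, L., and Vardi, M., "On Monadic NP vs. Monadic co-NP", *Information and Computation*, **120**, 1995.

[9] Goldreich, O., and Levin, L., "A Hard-Core Predicate for All One-Way Functions", *Proceedings of STOC*, 1989.

[10] Huang, B., Low, C., Xie, F., Glymour, C., and Zhang, K., "Latent Hierarchical Causal Structure Discovery with Rank Constraints", *Proceedings of NeurIPS*, 2022.

[11] Impagliazzo, R., Paturi, R., and Zane, F., "Which Problems Have Strongly Exponential Complexity?", *Journal of Computer and System Sciences*, **63**, 2001.

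[12] Kratsch, S., and Wahlström, M., "Representative Sets and Irrelevant Vertices: New Tools for Kernelization", *Journal of the ACM*, **67**, 2020.

[13] Lee, S., and Mitchem, J., "An Upper Bound for the Harmonious Chromatic Number of a Graph", *Journal of Graph Theory*, **11**, 1987.

[14] Pearl, J., *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[15] Richardson, T., Evans, R., Robins, J., and Shpitser, I., "Nested Markov Properties for Acyclic Directed Mixed Graphs", *Annals of Statistics*, **51**, 2023.

[16] Selman, A., "P-Selective Sets, Tally Languages, and the Behavior of Polynomial Time Reducibilities on NP", *Mathematical Systems Theory*, **13**, 1979.

[17] Shafer, G., Kogan, A., and Spirtes, P., "A Generalization of the Tetrad Representation Theorem", DIMACS technical report, 1993.

[18] Silva, R., Scheines, R., Glymour, C., and Spirtes, P., "Learning the Structure of Linear Latent Variable Models", *Journal of Machine Learning Research*, **7**, 2006.

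[19] Spirtes, P., "Calculating Tetrad Constraints Implied by Directed Acyclic Graphs", Report CMU-PHIL-16, Carnegie Mellon University, 1990.

[20] Sullivant, S., Talaska, K., and Draisma, J., "Trek Separation for Gaussian Graphical Models", *Annals of Statistics*, **38**, 2010.

[21] Textor, J., Idelberger, A., and Liśkiewicz, M., "Learning from Pairwise Marginal Independencies", *Proceedings of UAI*, 2015.

[22] Tovey, C., "A Simplified NP-Complete Satisfiability Problem", *Discrete Applied Mathematics*, **8**, 1984.

[23] Verma, T., and Pearl, J., "Equivalence and Synthesis of Causal Models", *Proceedings of UAI*, 1990.

[24] Zhang, J., "On the Completeness of Orientation Rules for Causal Discovery in the Presence of Latent Confounders and Selection Bias", *Artificial Intelligence*, **172**, 2008.
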